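# Wasserstein Newton's flow: a derivation by the product rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wang and Li that identifies the Wasserstein Newton's flow of the Kullback–Leibler (KL) divergence. The density itself serves as the coordinate. In this coordinate, the gradient of KL divergence is a linear map and the Christoffel symbol is a double divergence. Two applications of the product rule then give the Newton's direction equation pointwise. The proof needs no geodesics, transport maps, determinants or Bochner formula. We also shorten Wang and Li's proof of local quadratic convergence by a classical argument.

**Keywords:** Optimal transport; Newton's flow; Christoffel symbol; Fokker–Planck operator.

## 1. Introduction

Sampling from a target distribution can be posed as the minimization of KL divergence over probability densities. Under the Wasserstein metric, these densities form a Riemannian manifold (Lafferty, 1988; Otto, 2001). The gradient flow of KL divergence on this manifold is the Fokker–Planck equation (Jordan et al., 1998).

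Wang and Li (2020, Theorem 1) found the corresponding Newton's flow. Their proof quotes the second variation of KL divergence along Wasserstein geodesics, and then converts this quadratic form into an operator. However, Newton's method only asks for the first derivative of the gradient, and the Fokker–Planck equation is linear. This suggests a question: *can the Newton's direction equation be read off from the Fokker–Planck operator, without computing a second variation?*

In this paper, we show that it can. The result to be proved is the following.

**Theorem 1 (Wasserstein Newton's flow of KL divergence; Wang and Li).** *Let $f$ be a smooth function with $Z=\int e^{-f}dx<\infty$. Let $\rho^*=e^{-f}/Z$ and*

$$E(\rho)=\mathrm D_{\mathrm{KL}}(\rho\|\rho^*)=\int(\rho\log\rho+f\rho)\,dx+\log Z.$$

*A curve $\rho_t$ is a Wasserstein Newton's flow of $E$ if and only if*

$$\partial_t\rho_t+\nabla\cdot(\rho_t\nabla\Phi_t)=0\tag{1}$$

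*for a potential $\Phi_t$ that solves*

$$\nabla^2:(\rho_t\nabla^2\Phi_t)-\nabla\cdot(\rho_t\nabla^2f\,\nabla\Phi_t)-\nabla\cdot(\rho_t\nabla f)-\Delta\rho_t=0.\tag{2}$$

Here $\nabla^2:M=\sum_{i,j}\partial_i\partial_jM_{ij}$. No convexity of $f$ is assumed. As in the original statement, the theorem identifies the equations of the flow inside the sample space. It does not assert that they have a solution.

In earlier work, the Hessian of KL divergence is mainly computed in two ways. The Eulerian proof differentiates $E$ twice along the geodesic equation and applies Bochner's formula (Otto and Villani, 2000; see also Bakry and Émery, 1985). G. Wang (2024) streamlines it with convective derivatives. The Lagrangian proof, which goes back to McCann (1997), pushes $\rho$ forward by $x+s\nabla\Phi(x)$ and expands a log-determinant (Detommaso et al., 2018; Huix et al., 2024). Leviyev et al. (2022, Appendix A) relate the resulting weak equation to (2).

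Our ingredients also have precedents. The Levi-Civita connection of the Wasserstein metric was computed by Lott (2008), and a formula for its Christoffel symbol is given by Li (2019, Proposition 6). Proposition 2 below expresses the same connection. It is the polarized form of the geodesic identity $\partial_s^2\rho=\nabla^2:(\rho\nabla\Phi\nabla\Phi^T)$, found for example in G. Wang (2024, proof of Proposition 2.4). Gentil et al. (2020, Section 3.3) treat the Wasserstein Hessian as the covariant derivative of the gradient. Otto and Westdickenberg (2005) and Liero and Mielke (2013) avoid geodesics by linearizing the gradient flow in order to estimate quadratic forms. Our contribution is to pair the double-divergence form of the connection with the linearity of the gradient, so that (2) appears after two cancellations.

The paper proceeds as follows. Section 2 fixes the definitions. Section 3 proves Theorem 1 and compares the proof with earlier ones. Section 4, which is independent of Theorem 1, treats quadratic convergence.

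## 2. Review on Newton's flows and the Wasserstein metric

This section recalls the Riemannian definitions and the setting of Wang and Li.

### 2.1 Riemannian Newton's flow

Consider a metric $g$ in linear coordinates, and write $\partial_\sigma$ for the ordinary derivative in the direction $\sigma$. The Christoffel symbol $\Gamma$ is defined on constant vectors by

$$2g(\Gamma(\sigma_1,\sigma_2),\sigma_3)=\partial_{\sigma_1}g(\sigma_2,\sigma_3)+\partial_{\sigma_2}g(\sigma_1,\sigma_3)-\partial_{\sigma_3}g(\sigma_1,\sigma_2).\tag{3}$$

The Hessian is the covariant derivative of the gradient:

$$\operatorname{Hess}E\,\sigma=\partial_\sigma\operatorname{grad}E+\Gamma(\sigma,\operatorname{grad}E).\tag{4}$$

A Newton's flow is a curve satisfying

$$\operatorname{Hess}E(\rho_t)\,\partial_t\rho_t+\operatorname{grad}E(\rho_t)=0.\tag{5}$$

Definition (4) is the one in Wang and Li (2020, Section 2.1). They also use the equivalent description by second derivatives along geodesics, which we check directly in Appendix A.

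### 2.2 Wasserstein metric and gradient operator

Let $\Omega$ be a region in $\mathbb R^d$ or a flat torus, and let $\rho$ be a smooth probability density on $\Omega$. Tangent vectors $\sigma$ are smooth functions with zero integral. They correspond to potentials $\Phi$, taken modulo constants, through

$$\sigma=\mathcal G(\rho)^{-1}\Phi=-\nabla\cdot(\rho\nabla\Phi).$$

The Wasserstein metric is

$$g_\rho(\sigma_1,\sigma_2)=\int\sigma_1\,\mathcal G(\rho)\sigma_2\,dx=\int\sigma_1\Phi_2\,dx.$$

The statement of Theorem 1 presupposes that this is a Riemannian metric, meaning that $\mathcal G(\rho)$ is symmetric, invertible and differentiable in $\rho$. Invertibility forces $\rho>0$, because $\nabla\cdot(\rho\nabla\Phi)$ vanishes at every zero of $\rho$. On the torus, these properties hold for all positive densities (Lott, 2008, Section 2). On a region, they involve boundary or decay conditions on the potentials. The choice of these conditions does not enter our proof, since every integration by parts has a compactly supported factor.

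The first variation of $E$ is $\log\rho+f+1$. Hence $\operatorname{grad}E(\rho)$ has potential $h=\log\rho+f$, and

$$\operatorname{grad}E(\rho)=-\nabla\cdot(\rho\nabla h)=-\Delta\rho-\nabla\cdot(\rho\nabla f)=:A\rho.\tag{6}$$

The operator $A$ is linear.

## 3. Wasserstein Newton's flow

In this section, we evaluate (3) and substitute the result into (4).

### 3.1 Christoffel symbol

**Proposition 2.** *If $\sigma_1,\sigma_2$ have potentials $\Phi_1,\Phi_2$ at $\rho$, then*

$$\Gamma(\sigma_1,\sigma_2)=-\nabla^2:(\rho\,\nabla\Phi_2\nabla\Phi_1^T).$$

**Proof.** Let $\sigma_3$ have an arbitrary compactly supported potential $\Phi_3$. For $\{i,j,k\}=\{1,2,3\}$, put $b_k=\int\rho\,\nabla\Phi_i^T\,\nabla^2\Phi_k\,\nabla\Phi_j\,dx$.

The derivative of an inverse is $\partial_\sigma\mathcal G=-\mathcal G(\partial_\sigma\mathcal G^{-1})\mathcal G$, and here $(\partial_\sigma\mathcal G^{-1})\Phi=-\nabla\cdot(\sigma\nabla\Phi)$. Therefore

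$$\partial_{\sigma_i}g(\sigma_j,\sigma_k)=-\int\sigma_i\langle\nabla\Phi_j,\nabla\Phi_k\rangle\,dx=-\int\rho\,\big\langle\nabla\Phi_i,\nabla\langle\nabla\Phi_j,\nabla\Phi_k\rangle\big\rangle\,dx=-b_j-b_k.$$

In (3), the terms $b_1$ and $b_2$ cancel, leaving

$$\int\Phi_3\,\Gamma(\sigma_1,\sigma_2)\,dx=-b_3=-\int\Phi_3\,\nabla^2:(\rho\,\nabla\Phi_2\nabla\Phi_1^T)\,dx.\qquad\blacksquare$$

### 3.2 Proof of Theorem 1

We sum over repeated indices. Write a tangent vector as $\sigma=-\partial_ju_j$, where $u=\rho\nabla\Phi$. Since $A$ is linear, (4) reads $\operatorname{Hess}E\,\sigma=A\sigma+\Gamma(\sigma,A\rho)$. By (6) and Proposition 2, with $\rho\,\partial_ih=\partial_i\rho+\rho\,\partial_if$,

$$\begin{aligned}
A\sigma&=\phantom{-}\partial_i\partial_j\big[\partial_iu_j\big]&&+\ \partial_i\big[(\partial_if)\,\partial_ju_j\big],\\
\Gamma(\sigma,A\rho)&=-\partial_i\partial_j\big[(\partial_i\rho)\,\partial_j\Phi\big]&&-\ \partial_i\big[\partial_j\big((\partial_if)\,u_j\big)\big].
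\end{aligned}$$

Add the two lines. By the product rule, the brackets in the first column differ by $\rho\,\partial_i\partial_j\Phi$, and those in the second column differ by $-(\partial_i\partial_jf)\,u_j$. Thus

$$\operatorname{Hess}E(\rho)\,\sigma=\nabla^2:(\rho\nabla^2\Phi)-\nabla\cdot(\rho\nabla^2f\,\nabla\Phi).\tag{7}$$

Equation (1) says that $\Phi_t$ is the potential of $\partial_t\rho_t$. By (6) and (7), equation (5) is then exactly (2). $\blacksquare$

### 3.3 Connections and differences with earlier proofs

Table 1 lists the steps that lead from the metric to equation (2).

| | Eulerian proof | Lagrangian proof | This proof |
|---|---|---|---|
| Geometric input | Geodesic equation | Geodesics as push-forwards | Proposition 2 |
| What is differentiated | $E$, twice | $E$, twice | A linear map, once |
| Identities used | Bochner's formula | Change of variables; expansion of $\log\det$ | Product rule |
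| Outcome | An integral form | An integral form | The operator (7) |
| Remaining step | Extract the operator | Extract the operator | None |

*Table 1: Three derivations of the Wasserstein Newton's direction equation.*

The earlier computations are also short once the geodesics are known. A self-contained version of either must first derive the geodesics, and must afterwards turn the integral form into an operator. Here the geometric input is proved in two displayed lines. The computation of the Hessian then involves no integral, no curve of densities and no Taylor expansion.

**Remark 3.** The proof also shows where curvature enters. On a closed Riemannian manifold, Proposition 2 is unchanged. In the first term of $A\sigma$, we commuted a gradient with a divergence, and this now contributes $-\nabla\cdot(\operatorname{Ric}u)$. Hence $\nabla^2f$ in (7) becomes $\nabla^2f+\operatorname{Ric}$, in agreement with Otto and Villani (2000).

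## 4. Convergence analysis of Newton's method

Differentiating the gradient also shortens the proof of the quadratic convergence theorem in Wang and Li (2020, Section 6.1). Their proof estimates the defect of a geodesic triangle. The classical gradient-norm argument avoids this step (Boyd and Vandenberghe, 2004, Section 9.5.3; for manifolds, see Goyens and Royer, 2024). We claim no novelty for it.

In this section, $E$ is a general objective with minimizer $\rho^*$, and $g$ is a general metric with distance $\mathcal D$. As in Wang and Li, exponential maps, parallel transport and minimizing geodesics to $\rho^*$ are assumed to exist. Their hypothesis is the following.

**Assumption 1.** There are $\zeta,\delta_1,\delta_2,\delta_3>0$ such that, whenever $\mathcal D(\rho,\rho^*)<\zeta$, all tangent vectors $\sigma,\eta$ at $\rho$ satisfy

$$\delta_1\|\sigma\|^2\le g(\sigma,\operatorname{Hess}E\,\sigma)\le\delta_2\|\sigma\|^2,\qquad |g(\sigma,(\nabla_\eta\operatorname{Hess}E)\sigma)|\le\delta_3\|\sigma\|^2\|\eta\|.$$

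**Theorem 4.** *Suppose that Assumption 1 holds and $r=\mathcal D(\rho_k,\rho^*)<\zeta$. Let $\operatorname{Hess}E(\rho_k)\sigma_k=-\operatorname{grad}E(\rho_k)$ and $\rho_{k+1}=\operatorname{Exp}_{\rho_k}(\sigma_k)$. Then, with $\kappa=\delta_2/\delta_1$,*

$$\mathcal D(\rho_{k+1},\rho^*)\le\max\Big\{\frac{\delta_3\kappa^2}{2\delta_1},\frac{(1+\kappa)^2}{\zeta}\Big\}\,r^2.$$

**Proof.** Along a geodesic with velocity $\sigma$, identify the tangent spaces by parallel transport. The gradient $v(s)$ and the self-adjoint Hessian $M(s)$ then satisfy $v'=M\sigma$. Integrating along a minimizing geodesic from $\rho^*$, where the gradient vanishes, gives

$$\delta_1\mathcal D(\rho,\rho^*)\le\|\operatorname{grad}E(\rho)\|\le\delta_2\mathcal D(\rho,\rho^*)\qquad\text{if }\mathcal D(\rho,\rho^*)<\zeta.\tag{8}$$

Hence $\|\sigma_k\|\le\kappa r$, and the geodesic $\operatorname{Exp}_{\rho_k}(s\sigma_k)$, $0\le s\le1$, stays within distance $(1+\kappa)r$ of $\rho^*$. If $(1+\kappa)r\ge\zeta$, this distance is at most $(1+\kappa)^2r^2/\zeta$, and we are done.

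Otherwise, Assumption 1 holds along this geodesic, so $\|v''\|=\|M'\sigma_k\|\le\delta_3\|\sigma_k\|^2$. Newton's equation says that $v(0)+v'(0)=0$. Taylor's formula gives $\|v(1)\|\le\delta_3\kappa^2r^2/2$, and the claim follows from (8). $\blacksquare$

**Remark 5.** The upper bound $\delta_2$ fails for the Hessian (7), as rapidly oscillating potentials show. Thus this theorem, like the original, does not apply to KL divergence on the full Wasserstein density manifold.

## 5. Conclusion

We have derived the Wasserstein Newton's flow of KL divergence directly from the metric. In the density coordinate, the Hessian is the sum of the linear operator $A$ and a Christoffel term. The product rule reduces this sum to the operator in the Newton's direction equation.

## Appendix A. Details in section 2

We check that (7) agrees with the geodesic description of the Hessian. This is not used in the proof above.

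Wang and Li (2020, Section 3.1) denote by $\mathcal H_E$ the self-adjoint operator with $\int\Phi\,\mathcal H_E\Phi\,dx=\frac{d^2}{ds^2}E(\rho_s)\big|_{s=0}$, where

$$\partial_s\rho_s=-\nabla\cdot(\rho_s\nabla\Phi_s),\qquad\partial_s\Phi_s=-\tfrac12\|\nabla\Phi_s\|^2,\qquad(\rho_0,\Phi_0)=(\rho,\Phi).$$

Write $H\Phi$ for the right side of (7). First let $\Phi$ have compact support. For small $s$, the solution is stationary outside this support, because the characteristics $x+s\nabla\Phi(x)$ do not move there. By (6), we have $\frac{d}{ds}E(\rho_s)=\int\Phi_sA\rho_s\,dx$. Therefore

$$\frac{d^2}{ds^2}E(\rho_s)\Big|_{s=0}=\int\Phi A\sigma\,dx-\int\rho\,\nabla h^T\nabla^2\Phi\,\nabla\Phi\,dx=\int\Phi\,\big(A\sigma+\Gamma(\sigma,A\rho)\big)\,dx=\int\Phi H\Phi\,dx.$$

Both operators are symmetric, so polarization gives $\mathcal H_E=H$ on compactly supported potentials. For a general $\Phi$ and any compactly supported $\Psi$,

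$$\int\Psi\,\mathcal H_E\Phi\,dx=\int\Phi\,\mathcal H_E\Psi\,dx=\int\Phi H\Psi\,dx=\int\Psi H\Phi\,dx.$$

Hence $\mathcal H_E\Phi=H\Phi$ throughout $\Omega$.

## References

- D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
- G. Detommaso, T. Cui, A. Spantini, Y. Marzouk and R. Scheichl. A Stein variational Newton method. *NeurIPS*, 2018. arXiv:1806.03085.
- I. Gentil, C. Léonard and L. Ripani. Dynamical aspects of the generalized Schrödinger problem via Otto calculus: a heuristic point of view. *Rev. Mat. Iberoam.* 36, 2020.
- F. Goyens and C. W. Royer. Riemannian trust-region methods for strict saddle functions with complexity guarantees. arXiv:2402.07614, 2024.
- T. Huix, A. Korba, A. Durmus and E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. arXiv:2406.04012, 2024.
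- R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* 29, 1998.
- J. D. Lafferty. The density manifold and configuration space quantization. *Trans. Amer. Math. Soc.* 305, 1988.
- A. Leviyev, J. Chen, Y. Wang, O. Ghattas and A. Zimmerman. A stochastic Stein variational Newton method. arXiv:2204.09039, 2022.
- W. Li. Diffusion hypercontractivity via generalized density manifold. arXiv:1907.12546, 2019.
- M. Liero and A. Mielke. Gradient structures and geodesic convexity for reaction–diffusion systems. *Phil. Trans. R. Soc. A* 371, 2013.
- J. Lott. Some geometric calculations on Wasserstein space. *Comm. Math. Phys.* 277, 2008.
- R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.
- F. Otto. The geometry of dissipative evolution equations: the porous medium equation. *Comm. Partial Differential Equations* 26, 2001.
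- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
- F. Otto and M. Westdickenberg. Eulerian calculus for the contraction in the Wasserstein distance. *SIAM J. Math. Anal.* 37, 2005.
- G. Wang. A higher-order Otto calculus approach to the Gaussian completely monotone conjecture. arXiv:2408.13957, 2024.
- Y. Wang and W. Li. Information Newton's flow: second-order optimization method in probability space. arXiv:2001.04341, 2020.
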